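\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tQ}{\widetilde{\mathbb{Q}}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{assump}[theo]{Assumption}
\newtheorem{defi}[theo]{Definition}

\begin{document}

\title{$N$-player and mean-field games with random risk tolerance\\ in incomplete markets with continuous prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$-player and common-noise mean-field portfolio games with exponential utilities in an incomplete market with continuous prices. Each risk tolerance is a random variable lying within a factor $\kappa>1$ of a replicable claim. Under moment conditions, and when the average interaction weight is below one, both games have a unique equilibrium among wealth processes that are martingales under a fixed martingale measure. For bounded data, the value $\kappa=2$ is critical. In It\^o-diffusion markets with bounded Sharpe ratio the equilibrium is square integrable if $\kappa<2$, whereas for every $\kappa\ge2$ a square integrable equilibrium may not exist. For i.i.d.\ bounded types with weights bounded away from one, the mean-field limit is reached at the rate $N^{-1/2}$, $(\log N/N)^{1/2}$ or $N^{-1/\kappa}$ according as $\kappa<2$, $\kappa=2$ or $\kappa>2$, and these rates are optimal. We also let the interaction weights be random. With bounded data and weights bounded away from one, we find the unique equilibrium in closed form in complete markets of finite entropy, and we show that uniqueness can fail in incomplete ones.
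\end{abstract}

\section{Introduction}

We consider $N$-player games and common-noise mean-field games (MFGs) in which investors trade in one market and compare their terminal wealth with the population average. Our starting point is the work of Hu and Zariphopoulou \cite{HZ}, which builds on \cite{LZ}. They constructed equilibria in two separate It\^o-diffusion settings: an incomplete market with constant risk tolerances, and a complete market with random ones. In both settings the risk tolerances can be replicated. We remove this restriction.

Our results fall into two parts. In the first, prices are continuous, the market may be incomplete, and each risk tolerance $\delta$ satisfies $mD\le\delta\le\kappa mD$ for a replicable claim $D$ obeying a moment condition. This covers the data of both settings of \cite{HZ}. In their incomplete market it also covers every random variable that is bounded above and away from zero. Admissible wealth processes are martingales under a fixed martingale measure. We prove the following.
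\begin{enumerate}
\item If the average interaction weight is below one, the $N$-player game has exactly one equilibrium. So does the MFG, under an integrability condition on the types (Theorems~\ref{th:N} and~\ref{th:MF}).
\item Relative wealth in equilibrium, measured in units of $D$, satisfies a power tail bound with the optimal exponent $\kappa/(\kappa-1)$. As a consequence, for risk tolerances bounded above and away from zero, the equilibrium in the It\^o-diffusion model lies in the square integrable class of \cite{HZ} if $\kappa<2$. For every $\kappa\ge2$, that class may contain no equilibrium.
\item For i.i.d.\ bounded types with weights bounded away from one, Nash wealths converge in $L^1$ to mean-field wealths at the rate $N^{-\min(1/2,1/\kappa)}$, with an extra factor $\sqrt{\log N}$ at $\kappa=2$ (Theorem~\ref{th:rate}). This rate is attained for each $\kappa$ (Proposition~\ref{pr:sharp}).
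\end{enumerate}
In this generality the equilibrium is expressed through single-player optimizers, for which we have no closed formula.

In the second part, the interaction weights are also random and are revealed with the market. A player may then be competitive in some states and homophilous in others. For complete markets of finite entropy, bounded data and weights bounded away from one, we obtain the unique equilibrium of both games in closed form (Theorem~\ref{th:c}). A three-player example shows that uniqueness can fail without completeness.

The closest later work is that of B\"auerle and G\"oll \cite{BG}. For deterministic utilities and weights in a common semimartingale market, they reduce the game to single-player problems, whose solvability in a square integrable class is assumed. We use their reduction in the first part. What is new there is the analysis of non-replicable risk tolerances, for which that solvability can fail, together with the sharp thresholds and rates. In the second part the reduction no longer decouples the players. Becherer, Hesse and Tangpi \cite{BHT} prove well-posedness of exponential MFGs with bounded liabilities in incomplete markets, with risk aversions and weights known at time zero. For individual assets or constraints, see \cite{ET,FdR,FZ}. State-dependent exponential utilities are studied in a complete market in \cite{BDM}, and state-dependent weights appear under forward criteria in \cite{Park}.

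Existence for a single investor is usually obtained by duality, as in \cite{BF}, or by primal compactness, as in \cite{Ras}. We argue on the primal side. Comparison with a strategy that locks in its gains shows that optimal wealth nearly satisfies a linear drawdown constraint. The link between such constraints and Pareto tails is known from the theory of Az\'ema--Yor martingales \cite{CEO}.

Section~\ref{sec:inc} treats random risk tolerances, Section~\ref{sec:c} treats random weights, and Section~\ref{sec:end} lists open questions.

\section{Incomplete common market and random risk tolerance coefficients}\label{sec:inc}

We first solve the single-player problem. We then turn to the two games, and close with an example showing that the results are sharp.

\subsection{The market and the risk tolerance coefficients}

Let $(\Omega,\F_T,(\F_t)_{t\in[0,T]},\PP)$ satisfy the usual conditions, with $\F_0$ trivial and $L^1(\PP)$ separable. The bond price is one, and the stock prices form a continuous $\RR^d$-valued semimartingale $S$. Fix a measure $\QQ\sim\PP$ under which $S$ is a local martingale, and let $Z=d\QQ/d\PP$.

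A predictable $S$-integrable strategy $H$ is \emph{admissible} if $\int H\,dS$ is a $\QQ$-martingale. Strategies with the same gains are identified. Let $\K$ be the linear space of admissible terminal gains. A terminal wealth $X\in x+\K$ determines the continuous wealth process $X_t=E_\QQ[X|\F_t]$, and hence the strategy. We use Yor's theorem \cite{Yor} that $\K$ is closed in $L^1(\QQ)$.

The main example is the \emph{It\^o-diffusion model}
\[
dS_t=S_t(\mu_t\,dt+\sigma_t\,dW_t),
\]
in the filtration of two independent Brownian motions $W,W^\perp$, or of $W$ alone. Here $\mu,\sigma,1/\sigma$ are bounded and progressively measurable. We take for $\QQ$ the minimal martingale measure, so that
\[
Z=\exp\Big(-\int_0^T\lambda_t\,dW_t-\frac12\int_0^T\lambda_t^2\,dt\Big),\qquad\lambda=\mu/\sigma .
\]
Both $Z$ and $1/Z$ have all moments. A strategy is \emph{square integrable} if $E_\PP\langle X\rangle_T<\infty$. This is the class used in \cite{HZ}. Such strategies are admissible, because $E_\QQ\langle X\rangle_T^{1/2}<\infty$ by the Cauchy--Schwarz inequality.

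A risk tolerance is a positive $\F_T$-measurable random variable $\delta$. For $\kappa>1$ we set
\[
p:=\frac{\kappa}{\kappa-1}.
\]

\begin{assump}[$\mathbf A_\kappa$]
There are $m,\varepsilon>0$ and a strictly positive $D\in1+\K$ such that
\[
mD\le\delta\le\kappa mD\qquad\text{and}\qquad DZ\in L^{1+\varepsilon}(\PP).
\]
\end{assump}

If $Z\in L^{1+\varepsilon}(\PP)$ and $m\le\delta\le\kappa m$, we may take $D=1$. In the complete It\^o-diffusion model, any positive $\delta\in L^2(\PP)$ is covered by $D=\delta/E_\QQ[\delta]$. Thus, in both settings of \cite{HZ}, $(\mathbf A_\kappa)$ holds for every $\kappa>1$.

\subsection{The single-player problem}

Maximizing expected utility amounts to minimizing
\[
J(X):=E_\PP\big[e^{-X/\delta}\big]\in(0,\infty]
\]
over $x+\K$. Define the probability measure $\tQ$ by $d\tQ=D\,d\QQ$.

\begin{prop}\label{pr:single}
Under $(\mathbf A_\kappa)$, the following hold.
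\begin{enumerate}
\item For each $x\in\RR$, $J$ has a unique minimizer $\hat X(x)$ in $x+\K$.
\item For all $\ell>0$,
\begin{equation}\label{tail}
\tQ\big(|\hat X(x)|>\ell D\big)\le C\ell^{-p}.
\end{equation}
The constant $C$ depends only on $\kappa$, $\varepsilon$ and upper bounds for $|x|$, $m$, $1/m$ and $\|DZ\|_{L^{1+\varepsilon}(\PP)}$.
\item If $x\le x'$, then $\hat X(x)\le\hat X(x')$. In particular, $E_\QQ|\hat X(x)-\hat X(x')|=|x-x'|$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $M=\kappa m$ and $\gamma=D/\delta\in[1/M,1/m]$. For $X\in x+\K$, the process $Y_t=X_t/D_t$ is a continuous $\tQ$-martingale starting at $x$, and $J(X)=E_\PP[e^{-\gamma Y_T}]$. With $\beta=\varepsilon/(1+\varepsilon)$, H\"older's inequality gives
\begin{equation}\label{holder}
\tQ(A)\le C\,\PP(A)^\beta,\qquad A\in\F_T.
\end{equation}

\emph{Step 1: a truncated problem.} The claim $xD$ belongs to $x+\K$, and $J(xD)\le e^{|x|/m}$. If $J(X)\le J(xD)$, Markov's inequality and \eqref{holder} give
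\begin{equation}\label{left}
\tQ(Y_T<-r)\le Ce^{-\beta r/M},\qquad r\ge0.
\end{equation}
For an integer $L>|x|$, let $\mathcal C_L=\{X\in x+\K:X\le LD\}$. The set
\[
\{X/D:\ X\in\mathcal C_L,\ J(X)\le J(xD)\}
\]
is nonempty and convex. It is bounded in $L^2(\tQ)$ by \eqref{left}, and closed by Fatou's lemma and the closedness of $\K$. Since $J$ is convex and lower semicontinuous on this set, $J$ has a minimizer $X^L$ in $\mathcal C_L$.

\emph{Step 2: locking in gains.} For $X\in x+\K$ and $\ell>|x|$, let
\[
A_\ell=\Big\{\max_{t\le T}Y_t\ge\ell\Big\},\qquad\tau_\ell=\inf\{t:Y_t\ge\ell\}\wedge T.
\]
Moving all wealth into the portfolio $D$ at time $\tau_\ell$ produces
\[
X^{[\ell]}:=X_{\tau_\ell}+\ell(D-D_{\tau_\ell})=X\one_{A_\ell^c}+\ell D\one_{A_\ell}\in x+\K .
\]
We have $X^{[\ell]}\le\ell D$ and
\begin{equation}\label{lock}
J(X^{[\ell]})\le E_\PP\big[e^{-X/\delta}\one_{A_\ell^c}\big]+e^{-\ell/M}.
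\end{equation}
Taking $\ell=L$ and minimizing over $X$ yields
\begin{equation}\label{approx}
J(X^L)\le\inf_{x+\K}J+e^{-L/M}.
\end{equation}

From now until the end of Step 3, let $X=X^L$. Then $X^{[\ell]}\in\mathcal C_L$ for every $\ell>|x|$, since $A_\ell$ is null when $\ell>L$. Minimality and \eqref{lock} imply
\[
E_\PP\big[e^{-\gamma Y_T}\one_{A_\ell}\big]\le e^{-\ell/M}.
\]
For $r\ge0$, on $\{Y_T<\ell/\kappa-r\}$ we have $\gamma Y_T\le(\ell-r)/M$. Hence
\[
\PP\big(A_\ell\cap\{Y_T<\ell/\kappa-r\}\big)\le e^{-r/M}.
\]
Applying \eqref{holder} and integrating in $r$, we obtain the drawdown estimate
\begin{equation}\label{dd}
E_{\tQ}\big[(\ell/\kappa-r-Y_T)^+\one_{A_\ell}\big]\le Ce^{-\beta r/M},\qquad r\ge0.
\end{equation}

\emph{Step 3: the right tail.} Let $\ell'>\ell$ and $b=\ell/\kappa-r$. Optional sampling between $\tau_\ell$ and $\tau_{\ell'}$, followed by \eqref{dd}, gives
\[
(\ell-b)\tQ(A_\ell)=(\ell'-b)\tQ(A_{\ell'})+E_{\tQ}\big[(Y_T-b)\one_{A_\ell\setminus A_{\ell'}}\big]\ge(\ell'-b)\tQ(A_{\ell'})-Ce^{-\beta r/M}.
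\]
Choose $\ell=n^2>|x|$, $\ell'=(n+1)^2$ and $r=\sqrt n$. Then $\ell'-b\ge1$ and
\[
\frac{\ell-b}{\ell'-b}=1-\frac{2n+1}{n^2/p+2n+1+\sqrt n}=1-\frac{2p}n+O(n^{-2}).
\]
The numbers $v_n=n^{2p}\tQ(A_{n^2})$ therefore satisfy
\[
v_{n+1}\le(1+Cn^{-2})v_n+C(n+1)^{2p}e^{-\beta\sqrt n/M}.
\]
Both error sequences are summable, so $v_n$ is bounded uniformly in $n$ and $L$. Together with \eqref{left}, this proves \eqref{tail} for $X^L$, uniformly in $L$.

\emph{Step 4: existence and uniqueness.} Whenever $J(X)$ and $J(X')$ are finite,
\begin{equation}\label{mid}
J(X)+J(X')-2J\Big(\frac{X+X'}2\Big)=E_\PP\Big[\big(e^{-X/(2\delta)}-e^{-X'/(2\delta)}\big)^2\Big].
\end{equation}
This gives uniqueness. With \eqref{approx}, it also shows that $e^{-X^L/(2\delta)}$ converges in $L^2(\PP)$. By Step 3, the variables $X^L/D$ are tight, so they converge in probability. They are uniformly $\tQ$-integrable because $p>1$. Thus $X^L$ converges in $L^1(\QQ)$ to some $\hat X(x)\in x+\K$. By Fatou's lemma, the limit is a minimizer and satisfies \eqref{tail}.

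\emph{Step 5: comparison.} Let $x<x'$, $X=\hat X(x)$, $X'=\hat X(x')$ and $\tau=\inf\{t:X_t=X'_t\}\wedge T$. Exchange the two strategies at $\tau$, setting
\[
X^\flat=X_\tau+X'-X'_\tau\in x+\K,\qquad X^\sharp=X'_\tau+X-X_\tau\in x'+\K.
\]
The pair $(X^\flat,X^\sharp)$ equals $(X',X)$ on $\{\tau<T\}$ and $(X,X')$ otherwise. Hence $J(X^\flat)+J(X^\sharp)=J(X)+J(X')$, and uniqueness forces $X^\flat=X$. So $X=X'$ on $\{\tau<T\}$. On $\{\tau=T\}$, continuity gives $X\le X'$.
\end{proof}

For bounded risk tolerances, the numeraire $D$ can be removed from the estimate.

\begin{lem}\label{lem:bdd}
Assume $(\mathbf A_\kappa)$, $C_0^{-1}\le\delta\le C_0$, $|x|\le C_0$, and $Z\in L^{1+\varepsilon}(\PP)$ for some $\varepsilon>0$. Then
\[
\QQ(|\hat X(x)|>\ell)\le C\ell^{-p},\qquad\ell>0,
\]
where $C$ depends only on $\kappa$, $C_0$ and the market. In the It\^o-diffusion model, the infimum of $J$ is unchanged by restricting to square integrable strategies, and the strategy of $\hat X(x)$ is square integrable if $\kappa<2$.
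\end{lem}

\begin{proof}
Since $m\le E_\QQ[\delta]\le\kappa m$, we have $(\kappa C_0)^{-1}\le m\le C_0$, and then $(\kappa C_0^2)^{-1}\le D\le\kappa C_0^2$. The tail bound follows from \eqref{tail}. In the It\^o-diffusion model, the H\"older, Burkholder--Davis--Gundy and Doob inequalities give
\[
E_\PP\langle X\rangle_T\le C_q\|X-x\|_{L^q(\QQ)}^2,\qquad q>2,\quad X\in x+\K.
\]
The right side is finite for $X^L$, by \eqref{left}, and $(X^L)$ is a minimizing sequence. If $\kappa<2$, it is also finite for $\hat X(x)$ and $q\in(2,p)$.
\end{proof}

\subsection{The $N$-player game}

Let $N\ge2$. Player $i$ has initial wealth $x_i\in\RR$, risk tolerance $\delta_i$ and a constant interaction weight $c_i\le1$. Positive weights describe competition and negative ones homophily. A bar denotes the average over all $N$ players, and $\psi_N=\frac1N\sum_ic_i$.

\begin{defi}\label{def:N}
A profile $(X^1,\dots,X^N)$, with $X^i\in x_i+\K$, is a Nash equilibrium if no player $i$ can increase
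\[
E_\PP\Big[-\exp\Big(-\frac{X^i-c_i\bar X}{\delta_i}\Big)\Big]
\]
by changing $X^i$ within $x_i+\K$ while the $X^j$, $j\ne i$, stay fixed.
\end{defi}

Let $J_i$ and $\hat X^i$ be the objects of Proposition~\ref{pr:single} for $\delta_i$, and set $R^i:=\hat X^i(x_i-c_i\bar x)$.

\begin{theo}\label{th:N}
Suppose that each $\delta_i$ satisfies $(\mathbf A_{\kappa_i})$, with its own claim $D$.
\begin{enumerate}
\item If $\psi_N<1$, there is exactly one Nash equilibrium, namely
\begin{equation}\label{nash}
X^{i}=R^i+\frac{c_i}{1-\psi_N}\bar R .
\end{equation}
The value of player $i$ is $-J_i(R^i)$.
\item If $\psi_N=1$, an equilibrium exists if and only if $\bar R=0$. The equilibria are then the profiles $X^i=R^i+\bar x+G$ with $G\in\K$.
\item In the It\^o-diffusion model, let $\psi_N<1$ and let every $\delta_i$ be bounded above and away from zero. The game restricted to square integrable strategies has an equilibrium if and only if the strategies in \eqref{nash} are square integrable, and \eqref{nash} is then its only equilibrium. This is the case if $\max_i\kappa_i<2$.
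\end{enumerate}
\end{theo}

\begin{proof}
We follow the reduction of \cite{HZ,BG}. Adding $G\in\K$ to $X^i$ adds $(1-c_i/N)G$ to the relative wealth $X^i-c_i\bar X$, and $1-c_i/N>0$. Player $i$ can therefore reach exactly the relative wealths in $x_i-c_i\bar x+\K$. By Proposition~\ref{pr:single}, a profile is an equilibrium if and only if
\begin{equation}\label{lin}
X^i-c_i\bar X=R^i,\qquad i=1,\dots,N.
\end{equation}
Averaging gives $(1-\psi_N)\bar X=\bar R$. If $\psi_N<1$, the unique solution of \eqref{lin} is \eqref{nash}. It has the right initial values because $\bar R\in(1-\psi_N)\bar x+\K$. If $\psi_N=1$, all weights equal one, and the second assertion follows from \eqref{lin}.

Square integrable strategies form a linear space, and by Lemma~\ref{lem:bdd} they give the same infimum for $J_i$. So the equilibria of the restricted game are exactly the square integrable solutions of \eqref{lin}. The last claim also follows from Lemma~\ref{lem:bdd}.
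\end{proof}

\subsection{The common-noise MFG}

Types are drawn, independently of the market, from a complete probability space $(\Theta,\nu)$. Type $\theta$ has initial wealth $x_\theta$, weight $c_\theta\le1$ and risk tolerance $\delta_\theta$, with $\delta_\theta(\omega)$ jointly measurable. A bar now denotes the $\nu$-integral.

A \emph{profile} is a Bochner integrable map $\theta\mapsto X^\theta\in L^1(\QQ)$ with $X^\theta\in x_\theta+\K$. We always choose a jointly measurable version. Then $\bar X$ is the conditional mean of terminal wealth given the common noise. Since $\K$ is closed, $\bar X\in\bar x+\K$.

\begin{defi}\label{def:MF}
A profile is a mean-field equilibrium if, for $\nu$-almost every $\theta$, $X^\theta$ maximizes $E_\PP[-\exp(-(X-c_\theta\bar X)/\delta_\theta)]$ over $X\in x_\theta+\K$, with $\bar X$ held fixed.
\end{defi}

As before, write $R^\theta:=\hat X^\theta(x_\theta-c_\theta\bar x)$.

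\begin{theo}\label{th:MF}
Suppose that each $\delta_\theta$ satisfies $(\mathbf A_\kappa)$ for some $\kappa$, which may depend on $\theta$, and that
\[
\int_\Theta\Big(|x_\theta|+|c_\theta|+E_\PP\big[\delta_\theta Z\log^+(\delta_\theta Z)\big]\Big)\nu(d\theta)<\infty .
\]
If $\bar c<1$, there is exactly one mean-field equilibrium up to $\nu$-null sets, namely
\begin{equation}\label{mfe}
X^\theta=R^\theta+\frac{c_\theta}{1-\bar c}\bar R .
\end{equation}
\end{theo}

\begin{proof}
We first check that $\theta\mapsto R^\theta$ is measurable. Fix $x$. The function $(\theta,G)\mapsto J_\theta(x+G)$ on $\Theta\times\K$ is the increasing limit of $E_\PP[n\wedge e^{-(x+G)/\delta_\theta}]$. These functions are measurable in $\theta$ and continuous on the Polish space $\K$, hence jointly measurable. By the measurable projection theorem, the minimal value is measurable in $\theta$. The graph of the unique minimizer is thus measurable, and a second projection shows that $\theta\mapsto\hat X^\theta(x)$ is measurable. Continuity in $x$, from Proposition~\ref{pr:single}(3), gives the claim.

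For integrability, let $X=\hat X^\theta(0)$, so that $J_\theta(X)\le1$ and $E_\QQ[X]=0$. Young's inequality $st\le s\log^+s+e^t$, with $s=\delta_\theta Z$ and $t=-X/\delta_\theta$ on $\{X<0\}$, yields
\[
E_\QQ|X|=2E_\QQ[X^-]\le2E_\PP\big[\delta_\theta Z\log^+(\delta_\theta Z)\big]+2 .
\]
Also $E_\QQ|R^\theta-X|=|x_\theta-c_\theta\bar x|$. Hence $R$ is Bochner integrable, and \eqref{mfe} is a profile.

For any profile, $c_\theta\bar X\in c_\theta\bar x+\K$. It is therefore an equilibrium if and only if $X^\theta-c_\theta\bar X=R^\theta$ for almost every $\theta$. Integrating in $\theta$ shows that \eqref{mfe} is the only solution.
\end{proof}

We next compare the two games. Let $\theta_1,\theta_2,\dots$ be i.i.d.\ with law $\nu$, and let $X^{i,N}$ be the Nash equilibrium for the types $\theta_1,\dots,\theta_N$. Write $\mathbf E$ for expectation under $\nu^{\otimes N}\otimes\QQ$, and set
\[
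r_N(\kappa)=\begin{cases}N^{-1/2},&1<\kappa<2,\\ (\log N/N)^{1/2},&\kappa=2,\\ N^{-1/\kappa},&\kappa>2.\end{cases}
\]

\begin{theo}\label{th:rate}
Let $Z\in L^{1+\varepsilon}(\PP)$ for some $\varepsilon>0$. Suppose that all $\delta_\theta$ satisfy $(\mathbf A_\kappa)$ with the same $\kappa$, and that for some $C_0$,
\[
|x_\theta|\le C_0,\qquad C_0^{-1}\le\delta_\theta\le C_0,\qquad C_0^{-1}\le1-c_\theta\le C_0 .
\]
Then, with $X^\theta$ as in \eqref{mfe}, there is a constant $C$ such that
\[
\mathbf E\big|X^{i,N}-X^{\theta_i}\big|\le C\,r_N(\kappa),\qquad N\ge2,\quad 1\le i\le N.
\]
\end{theo}

\begin{proof}
Let $\bar x_N$ and $\psi_N$ be the sample means of the $x_{\theta_j}$ and the $c_{\theta_j}$. They are within $CN^{-1/2}$ of $\bar x$ and $\bar c$ in $L^1$. By Proposition~\ref{pr:single}(3),
\[
\mathbf E\big|\hat X^{\theta_j}(x_{\theta_j}-c_{\theta_j}\bar x_N)-R^{\theta_j}\big|\le CN^{-1/2}.
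\]
Subtract \eqref{mfe} from \eqref{nash}. Both denominators are at least $C_0^{-1}$, and $\psi_N$ is independent of $\bar R=\int R^\theta\nu(d\theta)$. We obtain
\[
\mathbf E\big|X^{i,N}-X^{\theta_i}\big|\le CN^{-1/2}+C\,\mathbf E\Big|\frac1N\sum_{j=1}^NR^{\theta_j}-\bar R\Big| .
\]
Given $\omega$, the $R^{\theta_j}(\omega)$ are i.i.d.\ with mean $\bar R(\omega)$. Splitting them at a level $z$, we bound the last expectation by
\[
N^{-1/2}\,\mathbf E\big[|R^{\theta_1}|^2\one_{\{|R^{\theta_1}|\le z\}}\big]^{1/2}+2\,\mathbf E\big[|R^{\theta_1}|\one_{\{|R^{\theta_1}|>z\}}\big].
\]
By Lemma~\ref{lem:bdd}, $\QQ(|R^\theta|>\ell)\le C\ell^{-p}$ uniformly in $\theta$. If $p>2$, let $z\to\infty$. If $p\le2$, take $z=N^{1/p}$. The second term is then at most $CN^{1/p-1}=CN^{-1/\kappa}$. The first has the same bound when $p<2$, and is at most $C(\log N/N)^{1/2}$ when $p=2$.
\end{proof}

\subsection{An explicitly solvable example}\label{sec:ex}

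Consider the It\^o-diffusion model with $\mu=0$ and $\sigma=1$, in the filtration of $(W,W^\perp)$. Then $\QQ=\PP$. If $U$ is a bounded martingale which is a constant plus a stochastic integral with respect to $W^\perp$, then
\begin{equation}\label{orth}
E_\PP[U_TG]=0,\qquad G\in\K .
\end{equation}
Indeed, $U_tG_t$ is a local martingale of class (D).

\begin{prop}\label{pr:sharp}
In this market, the following hold.
\begin{enumerate}
\item For each $\kappa>1$, there are $x\in\RR$ and $\delta$ with values in $\{1,\kappa\}$ such that $\PP(\hat X(x)>\ell)\ge C^{-1}\ell^{-p}$ for $\ell\ge1$. If $\kappa\ge2$, then for any $N\ge2$ and $c<1$, the game with
\begin{equation}\label{sym}
\delta_i=\delta,\qquad c_i=c,\qquad x_i=x/(1-c)
\end{equation}
has no equilibrium when restricted to square integrable strategies.
\item For each $\kappa>1$, there is a population satisfying the hypotheses of Theorem~\ref{th:rate} for which $\mathbf E|X^{i,N}-X^{\theta_i}|\ge C^{-1}r_N(\kappa)$ for all $N\ge2$.
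\item There are $x\in\RR$ and $\delta\ge1$, with all moments finite, for which the games \eqref{sym} have no Nash equilibrium. Hence $(\mathbf A_\kappa)$ cannot be replaced by the moment hypothesis of \cite[Assumption~3.1]{HZ}.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: construction.} We use one of the following choices of parameters:
\[
\text{(a)}\quad\ell_n=n^2,\quad M_n=\kappa,\quad b_n=\frac{n^2}\kappa+\log\kappa+2\log n;\qquad\quad\text{(b)}\quad\ell_n=M_n=2^n,\quad b_n=n^2 .
\]
Put $u_n=M_n^{-1}e^{-\ell_n/M_n}$ and $y_n=e^{-b_n}$. Choose $n_0$ so that $0<b_{n+1}<\ell_n$ and $y_{n+1}<y_n<u_n$ for $n\ge n_0$, and let $x=\ell_{n_0}$. Define numbers in $(0,1)$ by
\[
\rho_n=\frac{y_n-y_{n+1}}{u_n-y_{n+1}},\qquad q_n=\frac{\ell_n-b_{n+1}}{\ell_{n+1}-b_{n+1}} .
\]
We have $\rho_n\le y_n/u_n$, which equals $n^{-2}$ in case (a) and $2^ne^{1-n^2}$ in case (b).

Fix times $0=t_{n_0}<t'_{n_0}<t_{n_0+1}<\cdots$ increasing to $T$. Let $V_n$ be a uniform variable on $[0,1)$ that is a function of $W^\perp_{t'_n}-W^\perp_{t_n}$. Let $V'_n$ be one that is a function of $W_{t_{n+1}}-W_{t'_n}$. We define $(R,\delta)$ in rounds $n=n_0,n_0+1,\dots$ as follows.
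\begin{itemize}
\item If $V_n<\rho_n$, stop with $(R,\delta)=(\ell_n,M_n)$.
\item Otherwise, if $V'_n\ge q_n$, stop with $(R,\delta)=(b_{n+1},1)$.
\item Otherwise, go to round $n+1$.
\end{itemize}
Round $n$ is reached with probability $s_n=\prod_{k=n_0}^{n-1}(1-\rho_k)q_k$. In case (a), $q_n=1-2p/n+O(n^{-2})$, so $n^{2p}s_n$ has a positive finite limit. In case (b), $2q_n=1+O(n^22^{-n})$, so $2^ns_n$ has a positive finite limit. In both cases the procedure stops almost surely. On the null set where it does not, put $(R,\delta)=(1,1)$.

\emph{Step 2: optimality.} We have
\[
y_n=\rho_nu_n+(1-\rho_n)y_{n+1},\qquad\ell_n=q_n\ell_{n+1}+(1-q_n)b_{n+1}.
\]
We may therefore define two processes by conditional expectations within each round, freezing both once the procedure stops. The process $U$ starts at $y_{n_0}$ and moves only on the intervals $[t_n,t'_n]$. It goes from $y_n$ to $u_n$ if $V_n<\rho_n$, and to $y_{n+1}$ otherwise. The process $X$ starts at $x$ and moves only on the intervals $[t'_n,t_{n+1}]$. It goes from $\ell_n$ to $\ell_{n+1}$ if $V'_n<q_n$, and to $b_{n+1}$ otherwise.

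Then $U$ is a bounded martingale driven by $W^\perp$, with $U_T=\delta^{-1}e^{-R/\delta}$. Each $X_{t_n}$ is a bounded element of $x+\K$. The pair $(X_{t_n},U_{t_n})$ equals $(\ell_n,y_n)$ if round $n$ is reached, and $(R,U_T)$ otherwise. By \eqref{orth} and monotone convergence,
\begin{equation}\label{means}
E_\PP[R]=x-\lim_ns_n\ell_n,\qquad E_\PP[U_TR]=y_{n_0}x-\lim_ns_ny_n\ell_n=y_{n_0}x .
\end{equation}
For $X'\in x+\K$, convexity gives
\[
e^{-X'/\delta}\ge e^{-R/\delta}-U_T(X'-R),
\]
with equality only where $X'=R$. The last term has mean zero by \eqref{orth} and \eqref{means}. So $J(X')\ge J(R)$, with equality only if $X'=R$. Moreover, $J(X_{t_n})\to J(R)$ by bounded convergence.

\emph{Step 3: assertions 1 and 3.} In case (a), $s_n\ell_n\to0$, so $X_{t_n}\to R$ in $L^1$ and $R=\hat X(x)$. If round $n$ is reached, then $R\ge b_{n+1}>n^2/\kappa$. This gives the lower bound on the tail. For $\kappa\ge2$ we have $p\le2$, so $R\notin L^2(\PP)$. Assertion 1 now follows from Theorem~\ref{th:N}(3).

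In case (b), \eqref{means} gives $E_\PP[R]<x$. Thus $R\notin x+\K$, and $J$ has no minimizer there. In an equilibrium of \eqref{sym}, each relative wealth would be such a minimizer. Finally, $E_\PP[\delta^k]\le1+\sum_n2^{nk}\rho_n<\infty$ for every $k\ge1$.

\emph{Step 4: assertion 2.} Use case (a). Let a type be a sequence $\theta=(\vartheta_n,\vartheta'_n)_n$ of independent uniform variables. Define $(R^\theta,\delta_\theta)$ as above, with $V_n,V'_n$ replaced by $V_n+\vartheta_n$ and $V'_n+\vartheta'_n$ modulo one. Take $c_\theta=1/2$ and $x_\theta=2x$.

For fixed $\theta$, Steps 2 and 3 give $R^\theta=\hat X^\theta(x)$. For fixed $\omega$, the $R^{\theta_j}(\omega)$ are i.i.d.\ with the law of $R$. Hence $\bar R=x$, and
\[
X^{i,N}-X^{\theta_i}=\frac1N\sum_{j=1}^N\xi_j,\qquad\xi_j:=R^{\theta_j}-x .
\]
The $\xi_j$ are i.i.d.\ and centered, and $|\xi_j|$ exceeds $\ell\ge1$ with probability at least $C^{-1}\ell^{-p}$.

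Let $\Sigma=\sum_j\min(\xi_j^2,z^2)$, with $z=1$ if $p>2$ and $z=N^{1/p}$ if $p\le2$. Integrating the tail gives $\mathbf E\Sigma\ge C^{-1}(Nr_N(\kappa))^2$, and in particular $z^2\le C\,\mathbf E\Sigma$. Therefore
\[
\mathbf E\Sigma^2\le(\mathbf E\Sigma)^2+z^2\,\mathbf E\Sigma\le C(\mathbf E\Sigma)^2 .
\]
The Marcinkiewicz--Zygmund inequality gives $\mathbf E|\sum_j\xi_j|\ge C^{-1}\mathbf E\sqrt\Sigma$. The Paley--Zygmund inequality gives $\mathbf E\sqrt\Sigma\ge C^{-1}\sqrt{\mathbf E\Sigma}$. Dividing by $N$ completes the proof.
\end{proof}

\section{Random interaction weights}\label{sec:c}

We now let the weights be $\F_T$-measurable, keeping Definitions~\ref{def:N} and~\ref{def:MF}. The price of the benchmark $c_\theta\bar X$ then depends on the strategies of the other players, and the game no longer splits into separate single-player problems.

\subsection{The $N$-player game and the MFG in a complete market}

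We treat both games together. In the $N$-player game, $\nu$ is uniform on $\{1,\dots,N\}$ and $w_\theta:=1-c_\theta/N$. In the MFG, $w_\theta:=1$. Put $a_\theta=1-c_\theta$.

\begin{assump}\label{as:c}
The market is complete, that is, $\K=\{G\in L^1(\QQ):E_\QQ[G]=0\}$, and $E_\QQ|\log Z|<\infty$. The initial wealths are $\nu$-integrable. The variables $\delta_\theta$ and $a_\theta$ are jointly measurable, with values in $[C_0^{-1},C_0]$ for some $C_0>1$.
\end{assump}

Define
\[
h_\theta=\log\frac{w_\theta}{\delta_\theta Z},\qquad d_\theta=\frac{\delta_\theta}{E_\QQ[\delta_\theta]},\qquad R_0^\theta=\delta_\theta h_\theta-d_\theta E_\QQ[\delta_\theta h_\theta],
\]
and, for $u\in L^1(\nu)$,
\[
(\mathcal Pu)(\theta)=\int_\Theta E_\QQ\Big[\frac{a_\theta d_{\theta'}}{\bar a}\Big]u(\theta')\,\nu(d\theta'),\qquad f(\theta)=x_\theta-\bar x+E_\QQ\Big[\frac{a_\theta\bar R_0}{\bar a}\Big].
\]
The key observation is that $\mathcal P$ is the transition operator of a Markov chain on the types, whatever the signs of the weights.

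\begin{theo}\label{th:c}
Under Assumption~\ref{as:c}, the $N$-player game and the MFG each have exactly one equilibrium. It is given by
\begin{equation}\label{eqc}
X^\theta=R^\theta+\frac{c_\theta}{\bar a}\bar R,\qquad R^\theta=R_0^\theta+u(\theta)d_\theta ,
\end{equation}
where
\[
u=\sum_{n\ge0}\mathcal P^nf+t\varphi,\qquad\varphi=\lim_{n\to\infty}\mathcal P^n1,
\]
and $t$ is the unique real number for which $E_\QQ[\bar R/\bar a]=\bar x$. The series and the limit converge geometrically in $L^1(\nu)$.
\end{theo}

\begin{proof}
Given the other players, the relative wealth of type $\theta$ has the form $R=w_\theta X-B$, with $B\in L^1(\QQ)$ fixed. The variable $w_\theta$ is bounded above and away from zero. So there is exactly one $k\in\RR$ for which $R=\delta_\theta(k+h_\theta)$ meets the budget $E_\QQ[X]=x_\theta$. This choice has finite expected utility, and its marginal utility is
\begin{equation}\label{foc}
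\frac{w_\theta}{\delta_\theta}e^{-R/\delta_\theta}=e^{-k}Z .
\end{equation}
By the tangent inequality and strict concavity, it is the unique best response.

Write $u(\theta)=E_\QQ[R^\theta]$. The relations $R^\theta=X^\theta-c_\theta\bar X$ give $\bar X=\bar R/\bar a$. Thus the equilibria are exactly the families \eqref{eqc}, with $u\in L^1(\nu)$, that satisfy $E_\QQ[X^\theta]=x_\theta$ for almost every $\theta$. Integrating these constraints in $\theta$, and subtracting the result, we see that they are equivalent to
\begin{equation}\label{budget}
E_\QQ[\bar R/\bar a]=\bar x\qquad\text{and}\qquad u-\mathcal Pu=f .
\end{equation}

The kernel of $\mathcal P$ integrates to one in $\theta$ and is at least $\eta:=C_0^{-2}$. We apply Doeblin's argument. If $\int v\,d\nu=0$, subtracting $\eta$ from the kernel does not change $\mathcal Pv$. Hence
\[
\int\mathcal Pv\,d\nu=0,\qquad\|\mathcal Pv\|_{L^1(\nu)}\le(1-\eta)\|v\|_{L^1(\nu)} .
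\]
Taking $v=\mathcal P1-1$ shows that $\varphi$ exists, with $\mathcal P\varphi=\varphi\ge\eta$ and $\int\varphi\,d\nu=1$. Also $\int f\,d\nu=E_\QQ[\bar R_0]=0$. The solutions of the second equation in \eqref{budget} are therefore exactly $\sum_n\mathcal P^nf+t\varphi$, $t\in\RR$. The first equation is affine in $t$, with slope
\[
\int_\Theta\varphi(\theta)E_\QQ[d_\theta/\bar a]\,\nu(d\theta)>0,
\]
so it determines $t$.
\end{proof}

\subsection{Non-uniqueness in an incomplete market}

The uniqueness statements of Theorems~\ref{th:N} and~\ref{th:c} cannot be merged.

\begin{prop}
In the market of Section~\ref{sec:ex}, there is a three-player game with finitely valued $\delta_i>0$ and $c_i\in[0,1)$ that has a continuum of Nash equilibria with bounded wealth.
\end{prop}

\begin{proof}
For simplicity of notation, let $T=3$, and write $\one=(1,1,1)^\top$.

\emph{Step 1: complete subgames.} Call a \emph{block} a choice of $\delta_i>0$ and $c_i\in[0,1)$, $i=1,2,3$, as finitely valued functions of $W_3-W_2$. For $k\in\RR^3$, let $X(k)$ be the wealth vector whose relative wealths are $\delta_i(k_i+h_i)$. Then, for some $g\in\RR^3$,
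\[
E_\PP[X(k)]=\Gamma k+g,\qquad\Gamma=E_\PP\big[(I-\tfrac13c\one^\top)^{-1}\operatorname{diag}(\delta)\big].
\]
The analysis of \eqref{budget}, with $h$ replaced by zero, shows that $\Gamma$ is invertible. For the initial wealths $\one$, it gives $f=0$ and $u=t\varphi$ with $t>0$. So $\Gamma^{-1}$ has positive row sums. Multiplying $\delta_i$ by a positive constant divides row $i$ of $\Gamma^{-1}$ by that constant.

Let $A$ be a nonnegative matrix whose off-diagonal entries $A_{lj}$ are at most the mean $\bar A_j$ of their column. We claim that $A$ is a limit of matrices $\Gamma$. After adding a small multiple of $I$, we may assume that $A_{jj}>0$ and $A_{lj}<\bar A_j$ for $l\ne j$. Partition $\Omega$ into three equally likely events determined by $W_3-W_2$. On the $j$th event, set
\[
c_j=0,\quad\delta_j=3A_{jj},\qquad c_l=A_{lj}/\bar A_j,\quad\delta_l=\epsilon\quad(l\ne j).
\]
There $(I-\frac13c\one^\top)Ae_j=A_{jj}e_j$. Hence $\Gamma\to A$ as $\epsilon\to0$.

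Apply this to
\[
A^0=A^1=I,\qquad A^2=\begin{pmatrix}2&0&1\\0&1&1\\1&0&1\end{pmatrix},\qquad A^3=\begin{pmatrix}2&1&0\\1&1&0\\0&1&1\end{pmatrix}.
\]
For $i=1,2,3$, row $i$ of $(A^i)^{-1}$ is $(1,0,0)$, $(1,1,-2)$ and $(1,-2,1)$, respectively. These three rows have determinant $-3$. We thus obtain blocks $s=0,1,2,3$ whose matrices $B^s=(\Gamma^s)^{-1}$, with rows $B^s_i$, satisfy
\[
\det B^0>0,\qquad\det(B^1_1;B^2_2;B^3_3)<0 .
\]
Rescale the risk tolerances so that $B^s_i\one$ equals $1$ if $s=i$, equals $3$ if $s=0$, and equals $2$ otherwise. This preserves the two signs.

\emph{Step 2: the game.} Let the block $s$ be chosen uniformly, as a function of $W_2^\perp-W_1^\perp$. For $z\in\RR^3$, put
\[
k^s(z)=B^s(z-g^s),\qquad F_i(z)=\frac14\sum_{s=0}^3e^{-k^s_i(z)} .
\]
After multiplication by a positive factor, $-\nabla F_i(t\one)$ tends to $B^i_i$ as $t\to\infty$ and to $B^0_i$ as $t\to-\infty$. So the Jacobian determinant of $F$ takes both signs. A continuous injection of $\RR^3$ into itself either preserves orientation everywhere or reverses it everywhere. Consequently, $F(z)=F(z')$ for some $z\ne z'$. Take the initial wealths $(z+z')/2$.

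For any event $E\in\sigma(W_1)$ of probability $1/2$, let $\zeta=z$ on $E$ and $\zeta=z'$ otherwise. Set $X=X^s(k^s(\zeta))$. This bounded vector is attained by replicating $\zeta$ on $[0,1]$, not trading on $[1,2]$, and replicating $X$ on $[2,3]$.

By \eqref{foc}, the marginal utility of player $i$ is $U^i_T=e^{-k^s_i(\zeta)}$. Its conditional mean given $\F_1$ is $F_i(\zeta)$, which is constant. The bounded martingale $E_\PP[U^i_T|\F_t]$ therefore moves only on $[1,2]$, where it is driven by $W^\perp$. By concavity, a deviation $G\in\K$ raises her expected utility by at most $E_\PP[U^i_TG]$. This is zero by \eqref{orth}. Hence $X$ is an equilibrium, and distinct events $E$ give distinct equilibria.
\end{proof}

\section{Conclusions and future research directions}\label{sec:end}

We showed that the games of \cite{HZ} remain well posed with non-replicable risk tolerances, provided these are comparable to replicable claims, the stated moment conditions hold, and the admissible class is enlarged to martingale wealth processes. For bounded data, the comparison factor $\kappa$ determines the worst-case tails of equilibrium wealth and the worst-case accuracy of the mean-field approximation.

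Two questions are left open. Our drawdown and comparison arguments use continuity of wealth, and we do not know what replaces the exponent $\kappa/(\kappa-1)$ when prices jump. For random weights in incomplete markets, we have disproved uniqueness but have not settled existence.

\end{document}
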